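\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,bm}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\def\bA{\mathbf{A}}
\def\bG{\mathbf{G}}
\def\bI{\mathbf{I}}
\def\bP{\mathbf{P}}
\def\bU{\mathbf{U}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\be{\mathbf{e}}
\def\bg{\mathbf{g}}
\def\bh{\mathbf{h}}
\def\bs{\mathbf{s}}
\def\bv{\mathbf{v}}
\def\bSigma{\bm\Sigma}
\def\bOmega{\bm\Omega}
\def\bomega{\bm\omega}
\def\bone{\mathbf{1}}
\def\bzero{\mathbf{0}}
\def\ve{\varepsilon}
\def\cU{\mathcal{U}}
\def\hS{\widehat{\bm\Sigma}_c}
\def\hO{\widehat{\bm\Omega}}
\def\tO{\widetilde{\bm\Omega}}
\DeclareMathOperator\Var{Var}

\begin{document}

\title{CARE Revisited: A Short Proof of the Convergence Rates for Compositional Precision Matrix Estimation}
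\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Compositional data determine the underlying abundances only up to a common factor. Zhang, Wang, and Lin showed that a sparse precision matrix of the log-abundances can nevertheless be estimated in high dimensions. Their main theorem bounds the error of the CARE estimator in three matrix norms, under either sub-Gaussian or polynomial-type tails. We give a short, self-contained proof of the whole theorem. The identification error is read off from a rank-one identity, with no generalized inverse. A single Chernoff bound controls the second moments and the sample means under both tail conditions, and the triangle inequality converts the entrywise bound into the other two. The only probability inequalities used are those of Markov and Jensen and the union bound.
\end{abstract}

\section{Introduction}
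A microbiome survey records the proportions of many taxa, whereas the interactions of interest take place among their absolute abundances, known as the basis \citep{aitchison2003}. These interactions are commonly described by the precision matrix $\bOmega_0$ of the log-basis. To estimate it from $n$ compositions with $p$ parts, \citet{zhang2023}, henceforth ZWL, introduced composition adaptive regularized estimation (CARE). Their main result, Theorem 2 of that article, bounds the entrywise error by a multiple of
\[
M_p\sqrt{\frac{\log p}{n}}+\frac{M_p^2}{\sqrt p},
\]
where $M_p$ bounds the matrix $\ell_1$-norm of $\bOmega_0$, and gives corresponding rates in the matrix $\ell_1$-norm and Frobenius norm. The second term accounts for the unobserved total abundance and is negligible when $p$ is large enough relative to $n$ and $M_p$.

This article proves that theorem, for the same estimator and with no added assumption, by a much shorter argument. Like ZWL, we first show that $\bOmega_0$ satisfies the constraints defining the estimator and then argue deterministically. The following parts of their proof turn out to be avoidable.
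\begin{enumerate}
\item ZWL bound the identification error through a Moore--Penrose inverse, which they compute by two applications of the Sherman--Morrison formula. We use the one-line identity \eqref{eq:bias}.
\item They transfer the tail conditions to standardized transformed variables. This takes a separate lemma, lower bounds on variances, and the assumption $M_p=o(\sqrt p)$. We do not standardize, and need none of these.
\item They establish four deviation bounds, for second moments and for means under each tail condition. The tools are polarization, estimates of all moments, the Bernstein and Hoeffding inequalities, and a decomposition into a truncated part and a remainder. We establish one deviation bound. Adjoining a constant coordinate makes the means into second moments. Because $1+x+x^2$ is positive for every real $x$, large observations can be discarded without recentering and without a remainder.
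\item They obtain the matrix $\ell_1$-bound by splitting each column at a threshold and bounding the pieces. We sum one scalar inequality.
\end{enumerate}

\subsection{Related Work}
The closest earlier proof is that of ZWL, and we know of no other proof of their theorem. Its overall plan, and the entrywise comparison of two feasible points that we use in \eqref{eq:swap}, come from the analysis of the CLIME and ACLIME estimators \citep{cai2011,cai2016}. Concentrating the product of the sample covariance and the true precision matrix, rather than the sample covariance alone, is also an established idea \citep{liu2015,cai2016}. The separation of identification and estimation errors for compositional data goes back to \citet{cao2019}. Rates for related estimators are given by \citet{wu2021} for unconstrained data and by \citet{zhang2026} for several compositional vectors.

Our elementary tools have precedents as well. A Chernoff bound with parameter of order $\sqrt{(\log p)/n}$ is used for light tails by \citet{cai2011}, who treat polynomial tails separately by truncation and Bernstein's inequality. Bounding an exponential moment on the event that no summand is large is the classical method of \citet{fuk1971}. The expression on the left of \eqref{eq:scalar} is familiar from the analysis of the lasso \citep{bickel2009}, and it leads to the capped $\ell_1$ measure of sparsity used by \citet{ren2015}. Our contribution is to arrange these tools so that the steps listed above disappear.

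ZWL's formula for the Moore--Penrose inverse is a case of a matrix identity from generalized least squares \citep{khatri1966,dehoog1990}. See \citet{hentschel2026} for a recent treatment of such inverses in compositional data analysis.

\subsection{Organization of the Article}
Section \ref{sec:ident} sets up the model and bounds the identification error. Section \ref{sec:method} recalls the estimator and states the concentration lemma, Section \ref{sec:theory} gives the rates, and Section \ref{sec:disc} concludes. The proofs are appended as supplementary materials. The complete proof of the main theorem consists of \eqref{eq:bias}, \eqref{eq:biasbound}, and Sections \ref{pf:conc}--\ref{pf:main}. Propositions \ref{prop:inverse} and \ref{prop:tuning} are side results and are not used in it.

We write $\|\cdot\|_r$ for the $\ell_r$-norm of a vector. For a matrix $\bA=(a_{ij})$, let $\|\bA\|_{\max}=\max_{i,j}|a_{ij}|$, $\|\bA\|_{L_1}=\max_j\sum_i|a_{ij}|$, and $\|\bA\|_F^2=\sum_{i,j}a_{ij}^2$. The symbols $\bI_p$, $\bone_p$, $\be_j$, and $I(\cdot)$ stand for the identity matrix, the all-ones vector, the $j$th coordinate vector, and the indicator of an event. Asymptotic statements refer to $n\to\infty$ with $p=p(n)\ge2$.

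\section{Basis Precision Matrix and Identification Error}\label{sec:ident}
Let $\bY=(Y_1,\dots,Y_p)^T$ be the log-basis, with covariance matrix $\bSigma_0$ and precision matrix $\bOmega_0=(\omega_{ij}^0)=\bSigma_0^{-1}$. The estimator below is unaffected by a deterministic shift of $\bY$, so we follow ZWL in taking $E\bY=\bzero$. One observes the composition $\bX$ with $X_j=e^{Y_j}/\sum_ie^{Y_i}$. Put $\bv_p=\bone_p/\sqrt p$, and let $\bG=\bI_p-\bv_p\bv_p^T$ be the orthogonal projection onto the vectors with zero sum. Since $\log\bX-\bY$ is a multiple of $\bone_p$, the centered log-ratio vector $\bZ=\bG\log\bX$ and its covariance matrix satisfy
\[
\bZ=\bG\bY,\qquad\bSigma_c=\bG\bSigma_0\bG.
\]

Fix constants $0\le q<1$ and $R>1$. The parameter space $\cU_q(s_0(p),M_p)$ consists of the symmetric matrices $\bOmega=(\omega_{ij})$ with all eigenvalues in $[1/R,R]$ such that
\[
\max_j\sum_{i=1}^p|\omega_{ij}|^q\le s_0(p),\qquad\|\bOmega\|_{L_1}\le M_p,
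\]
where $0^0=0$. Expanding the second factor $\bG$ in $\bSigma_c$ gives
\begin{equation}\label{eq:bias}
\bSigma_c\bOmega_0=\bG\bSigma_0(\bI_p-\bv_p\bv_p^T)\bOmega_0=\bG-(\bG\bSigma_0\bv_p)(\bOmega_0\bv_p)^T.
\end{equation}
Hence, for $\bOmega_0\in\cU_q(s_0(p),M_p)$,
\begin{equation}\label{eq:biasbound}
\|\bSigma_c\bOmega_0-\bG\|_{\max}\le\|\bG\bSigma_0\bv_p\|_2\,\|\bOmega_0\bv_p\|_\infty\le\frac{RM_p}{\sqrt p}.
\end{equation}

ZWL arrive at the same rank-one term by way of the Moore--Penrose inverse $\bSigma_c^+$, which they call the compositional precision matrix. Although we have no need for it, their formula for this matrix (their Theorem 1) can also be checked in a few lines.

\begin{proposition}\label{prop:inverse}
We have $\bSigma_c^+=\bOmega_0-\bOmega_0\bone_p\bone_p^T\bOmega_0/(\bone_p^T\bOmega_0\bone_p)$.
\end{proposition}

\section{The CARE Estimator}\label{sec:method}
Let $\bY_1,\dots,\bY_n$ be independent copies of $\bY$. The observable vectors $\bZ_k=\bG\bY_k$ have sample mean $\bar\bZ$ and sample covariance matrix $\hS=n^{-1}\sum_k\bZ_k\bZ_k^T-\bar\bZ\bar\bZ^T$. ZWL work under either of the following conditions.

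\begin{condition}[Sub-Gaussian tail]\label{cond:subG}
We have $\log p=o(n)$, and $E\exp\{\eta(\bs^T\bY)^2/\Var(\bs^T\bY)\}\le K$ for every unit vector $\bs$, where $\eta$ and $K$ are positive constants.
\end{condition}

\begin{condition}[Polynomial-type tail]\label{cond:poly}
We have $p=O(n^\gamma)$, and $E|\bs^T\bY|^{4\gamma+4+\ve}\le K'$ for every unit vector $\bs$, where $\gamma$, $\ve$, and $K'$ are positive constants.
\end{condition}

The sample version of \eqref{eq:biasbound} involves the rate
\[
r_{np}=\sqrt{\frac{\log p}{n}}+\frac{M_p}{\sqrt p}.
\]
It is ZWL's Lemma 1 without the assumption $M_p=o(\sqrt p)$, and we prove it from scratch.

\begin{lemma}\label{lem:conc}
Let $\bOmega_0\in\cU_q(s_0(p),M_p)$ and $\xi>0$, and let Condition \ref{cond:subG} (or Condition \ref{cond:poly}) hold. There is a constant $C_0\ge R$, depending only on $\xi$, $R$, and $\eta,K$ (or $K'$), such that
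\[
\|\hS\bOmega_0-\bG\|_{\max}\le C_0r_{np}
\]
outside an event of probability $O(p^{-\xi})$ (or $O(p^{-\xi}+n^{-\ve/8})$).
\end{lemma}

Given tuning parameters $\lambda_1,\dots,\lambda_p>0$, let the $j$th column of $\tO=(\tilde\omega_{ij})$ be any solution of
\begin{equation}\label{eq:opt}
\text{minimize }\|\bomega\|_1\quad\text{subject to}\quad\|\hS\bomega-\bG\be_j\|_\infty\le\lambda_j.
\end{equation}
A solution exists whenever the constraint can be met. The CARE estimator $\hO=(\hat\omega_{ij})$ takes $\hat\omega_{ij}=\hat\omega_{ji}$ to be whichever of $\tilde\omega_{ij}$ and $\tilde\omega_{ji}$ is smaller in absolute value, with ties broken arbitrarily.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Rates of Convergence}
Feasibility of $\bOmega_0$ is the only property of the sample that the error bounds require.

\begin{lemma}\label{lem:det}
Let $\bOmega_0\in\cU_q(s_0(p),M_p)$, and suppose that $\bOmega_0\be_j$ satisfies the constraint in \eqref{eq:opt} for every $j$. Then, with $\delta=2M_p(\max_j\lambda_j+1/p)$,
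\[
\|\hO-\bOmega_0\|_{\max}\le\delta,\quad\|\hO-\bOmega_0\|_{L_1}\le2s_0(p)\delta^{1-q},\quad\frac1p\|\hO-\bOmega_0\|_F^2\le2s_0(p)\delta^{2-q}.
\]
\end{lemma}

Together, the two lemmas yield the main theorem.

\begin{theorem}[ZWL, Theorem 2]\label{thm:main}
Let $\bOmega_0\in\cU_q(s_0(p),M_p)$ and $\xi>0$, and let Condition \ref{cond:subG} (or Condition \ref{cond:poly}) hold. Suppose that $C_0r_{np}\le\lambda_j\le C_1r_{np}$ for all $j$, where $C_0$ is given by Lemma \ref{lem:conc} and $C_1\ge C_0$ is any constant. Then, with $C=32C_1^2$,
\begin{align*}
\|\hO-\bOmega_0\|_{\max}&\le C\biggl(M_p\sqrt{\frac{\log p}{n}}+\frac{M_p^2}{\sqrt p}\biggr),\\
\|\hO-\bOmega_0\|_{L_1}&\le Cs_0(p)\biggl(M_p\sqrt{\frac{\log p}{n}}+\frac{M_p^2}{\sqrt p}\biggr)^{1-q},\\
\frac1p\|\hO-\bOmega_0\|_F^2&\le Cs_0(p)\biggl(M_p\sqrt{\frac{\log p}{n}}+\frac{M_p^2}{\sqrt p}\biggr)^{2-q}
\end{align*}
outside an event of probability $O(p^{-\xi})$ (or $O(p^{-\xi}+n^{-\ve/8})$).
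\end{theorem}

ZWL additionally assume $M_p=o(\sqrt p)$, and under Condition \ref{cond:poly} they state the exceptional probability as $O(p^{-\xi/2}+n^{-\ve/8})$. Theorem \ref{thm:main} therefore contains their result. Neither difference is a substantive gain, since $\xi$ is arbitrary and the bounds are informative only when $M_p$ is small relative to $\sqrt p$.

\subsection{Choice of $\lambda_j$}
ZWL write the tuning condition as $\lambda_j\asymp r_{np}$. The lower constant is understood to be large enough to make $\bOmega_0$ feasible, which is used in the first line of their proof. Theorem \ref{thm:main} makes this convention explicit. The next result shows that it cannot be dropped, because for a small constant the estimator need not exist.

\begin{proposition}\label{prop:tuning}
Let $\bY\sim N_p(\bzero,\bI_p)$, $M_p=1$, and $p=2n^3$. If $\lambda_1\le r_{np}/10$, then with probability tending to one, problem \eqref{eq:opt} with $j=1$ has no feasible point.
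\end{proposition}

\section{Discussion}\label{sec:disc}
Compositionality affects the error bounds at just two places: the rank-one term in \eqref{eq:bias}, and the equality $\|\bG-\bI_p\|_{\max}=1/p$. The compositional precision matrix remains useful for describing what the data identify, but the rates can be derived without it. Likewise, the two tail conditions differ only in how one verifies the exponential moment bound \eqref{eq:mgf} for a single observation. ZWL deduce their Corollary 1, on the high-dimensional regime, and their Theorem 3, on sign recovery, directly from the rates, so those results share the simplification. We have not revisited their results on cross-validation or on data with zeros.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:conc}}\label{pf:conc}
Put $t=\sqrt{(\log p)/n}$. Under either condition $t\to0$, so we may assume that $t$ is smaller than any given positive constant. Let
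\[
\bU=(U_0,\dots,U_{2p})^T=(1,\ \bZ^T,\ R^{-1}\bZ^T\bOmega_0)^T.
\]
Each $U_i$ with $i\ge1$ has the form $\bs^T\bY$ with $\|\bs\|_2\le1$. Let $F$ be any of the variables $\pm U_iU_j$, $0\le i,j\le2p$, and note that $|F|\le(U_i^2+U_j^2)/2$. We first find a constant $B$ and an event $A$ determined by $\bY$, both the same for all $F$, such that
\begin{equation}\label{eq:mgf}
E\{e^{tF}I(A)\}\le1+tEF+Bt^2.
\end{equation}

Under Condition \ref{cond:subG}, let $A$ be the whole sample space and $c=\eta/R$. Then $E\exp(cU_i^2)\le K$. For $i\ge1$ this holds because $\Var(U_i)\le R$, and for $i=0$ because $K\ge e^\eta$ by Jensen's inequality. Thus $Ee^{c|F|}\le K$ by convexity. For $t\le c$, the exponential series gives $e^{tF}\le1+tF+(t/c)^2e^{c|F|}$, so \eqref{eq:mgf} holds with $B=K/c^2$.

Under Condition \ref{cond:poly}, let $A=\{t\|\bU\|_\infty^2\le1\}$. Then
\[
e^{tF}I(A)\le1+tF+t^2F^2.
\]
Indeed, on $A$ this is the inequality $e^x\le1+x+x^2$ for $|x|\le1$, and off $A$ the right side is positive. Since $EF^2\le\max_iEU_i^4\le1+K'$, we obtain \eqref{eq:mgf} with $B=1+K'$. Moreover, for $t\le1$, Markov's inequality applied to $|U_i|^{4\gamma+4+\ve}$, $1\le i\le2p$, gives
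\[
nP(A^c)\le2npK'\Bigl(\frac{\log p}{n}\Bigr)^{\gamma+1+\ve/4}=O(n^{-\ve/8}).
\]

In both cases, let $F_k$ and $A_k$ be the copies of $F$ and $A$ for the $k$th observation, and put $\bar F=n^{-1}\sum_kF_k$ and $b=B+\xi+2$. By Markov's inequality, independence, \eqref{eq:mgf}, and $1+x\le e^x$,
\begin{align*}
P\bigl(\{\bar F-EF>bt\}\cap A_1\cap\dots\cap A_n\bigr)&\le e^{-nt(EF+bt)}\bigl[E\{e^{tF}I(A)\}\bigr]^n\\
&\le e^{-(b-B)nt^2}=p^{-\xi-2}.
\end{align*}
There are at most $2(2p+1)^2\le18p^2$ choices of $F$. Hence, outside an event of probability at most $18p^{-\xi}+nP(A^c)$, every sample second moment of $\bU$ is within $bt$ of its expectation. The products with $U_0=1$ give in particular $\|\bar\bZ\|_\infty\le bt$ and $\|\bOmega_0\bar\bZ\|_\infty\le Rbt$. Therefore, once $bt\le1$, all entries of
\[
(\hS-\bSigma_c)\bOmega_0=\Bigl[\frac1n\sum_{k=1}^n\bZ_k(\bOmega_0\bZ_k)^T-E\{\bZ(\bOmega_0\bZ)^T\}\Bigr]-\bar\bZ(\bOmega_0\bar\bZ)^T
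\]
are at most $Rbt+Rb^2t^2\le2Rbt$ in absolute value. Adding \eqref{eq:biasbound} proves the lemma with $C_0=2Rb$.\qed

\subsection{Proof of Lemma \ref{lem:det}}\label{pf:det}
By the symmetrization rule and the minimality in \eqref{eq:opt},
\begin{equation}\label{eq:l1}
\|\hO\be_j\|_1\le\|\tO\be_j\|_1\le\|\bOmega_0\be_j\|_1\le M_p\quad\text{for all }j.
\end{equation}
Since $\hS$ and $\bOmega_0$ are symmetric,
\begin{equation}\label{eq:swap}
\tO-\bOmega_0=\bOmega_0^T(\hS\tO-\bI_p)-(\hS\bOmega_0-\bI_p)^T\tO.
\end{equation}
By feasibility and $\|\bG-\bI_p\|_{\max}=1/p$, the two matrices in parentheses have entries bounded in absolute value by $\max_j\lambda_j+1/p$. With \eqref{eq:l1}, this gives $\|\tO-\bOmega_0\|_{\max}\le\delta$. The same bound holds for $\hO$ because $\bOmega_0$ is symmetric.

For real $x$ and $y$, the triangle inequalities $|y|-|x|\le|x-y|$ and $|x-y|-|x|\le|y|$ give
\begin{equation}\label{eq:scalar}
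|x-y|+|y|-|x|\le2\min(|x-y|,|y|).
\end{equation}
Take $x=\hat\omega_{ij}$ and $y=\omega_{ij}^0$, and sum over $i$. The terms $|y|-|x|$ have a nonnegative sum by \eqref{eq:l1}, so
\[
\sum_{i=1}^p|\hat\omega_{ij}-\omega_{ij}^0|\le2\sum_{i=1}^p\min(\delta,|\omega_{ij}^0|)\le2\delta^{1-q}\sum_{i=1}^p|\omega_{ij}^0|^q\le2s_0(p)\delta^{1-q}.
\]
The Frobenius bound follows from $p^{-1}\|\bA\|_F^2\le\|\bA\|_{\max}\|\bA\|_{L_1}$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
When the bound of Lemma \ref{lem:conc} holds, every column of $\bOmega_0$ is feasible and Lemma \ref{lem:det} applies. Since $M_p\ge\omega_{11}^0\ge1/R$ and $C_0\ge R$, we have $\lambda_j\ge1/\sqrt p\ge1/p$, and so $\delta\le4C_1M_pr_{np}$. The three resulting constants are at most $2(4C_1)^2=C$.\qed

\subsection{Proof of Proposition \ref{prop:inverse}}
Call the right side $\bP$. From $\bone_p^T\bP=\bzero^T$ we get $\bG\bP=\bP$, and then $\bG\bone_p=\bzero$ gives $\bSigma_c\bP=\bG\bSigma_0\bP=\bG$. As $\bSigma_0$ is positive definite, $\bG$ is the orthogonal projection onto the range of $\bSigma_c$. Hence $\bP=\bG\bP=\bSigma_c^+\bSigma_c\bP=\bSigma_c^+\bG=\bSigma_c^+$.\qed

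\subsection{Proof of Proposition \ref{prop:tuning}}
Let $m=n^3$. For $1\le i\le m$, let $\bg_i\in\mathbb{R}^n$ have $k$th coordinate $(Z_{k,2i-1}-Z_{k,2i})/\sqrt2=(Y_{k,2i-1}-Y_{k,2i})/\sqrt2$. These vectors are independent and $N_n(\bzero,\bI_n)$. We claim that, with probability tending to one,
\begin{equation}\label{eq:net}
\max_{i\ge1}\|\bg_i\|_2\le2\sqrt n,\qquad\max_{i\ge2}|\bg_i^T\bh|\ge\tfrac12\sqrt{\log m}\,\|\bh\|_2\quad\text{for all }\bh\in\mathbb{R}^n.
\end{equation}
The first bound fails with probability at most $me^{-n}E\exp(\|\bg_1\|_2^2/4)=m(\sqrt2/e)^n\to0$. The second is an easy case of an estimate of \citet{gluskin1989} for Gaussian polytopes, and can be seen as follows. For a fixed unit vector $\bh$ and large $n$, we have $P(|\bg_i^T\bh|>\sqrt{\log m})\ge m^{-3/5}$, and so
\[
P\Bigl(\max_{i\ge2}|\bg_i^T\bh|\le\sqrt{\log m}\Bigr)\le(1-m^{-3/5})^{m-1}\le\exp(-n^{6/5}/2).
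\]
These probabilities sum to $o(1)$ over a $(1/n)$-net of the unit sphere with at most $(3n)^n$ points. Given the first bound, passing from the net to the sphere costs at most $2/\sqrt n$. This proves \eqref{eq:net}.

Now suppose that \eqref{eq:net} holds and that $\bomega$ is feasible for $j=1$. The vector $\hS\bomega$ lies in the span of the $\bZ_k$, so it equals $2^{-1/2}\sum_kh_k\bZ_k$ for some $\bh\in\mathbb{R}^n$. Subtracting coordinate $2i$ from coordinate $2i-1$ in the constraint gives $\bg_1^T\bh\ge1-2\lambda_1$ and $|\bg_i^T\bh|\le2\lambda_1$ for $i\ge2$. By \eqref{eq:net} and $r_{np}\sim\sqrt{(\log m)/n}$,
\[
1-2\lambda_1\le2\sqrt n\,\|\bh\|_2\le8\lambda_1\sqrt{\frac{n}{\log m}}\le\frac45+o(1).
\]
This is impossible for large $n$, because $\lambda_1\to0$.\qed

\end{document}
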